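\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Sharp tail bounds for random sums with a non-commuting index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bose and Vishwakarma recently studied random sums of free, independent and half independent variables, with a classical index that is independent of the summands. We let the index $N$ be any non-negative integer-valued operator in a tracial $W^*$-probability space containing the summands. For uniformly bounded, centred summands of unit variance, of any of the three kinds, we show that the largest possible probability of $|\cS_N|>t\sqrt n$, over all $0\le N\le n$, is of exact order $e^{-\pi t}$ for $0\le t\le \pi^{-1}\log n-O(1)$. If such summands are free, the largest possible norm of $\cS_N$ is $\pi^{-1}\sqrt n\log n+O(\sqrt n)$, while a commuting index gives only $O(\sqrt n)$. Nevertheless, Anscombe's theorem holds in $*$-moments for a non-commuting index, under uniform moment bounds on the summands and on the normalized index. Examples show that its operator norm version, and the central limit theorem with random scaling, can fail.
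\end{abstract}

\noindent\textbf{AMS Subject Classification [2020]} Primary 46L54; Secondary 46L53, 60E15.

\noindent\textbf{Keywords:} random sum, Anscombe's theorem, free independence, half independence, operator-valued index, maximal inequality.

\section{Introduction}\label{sec:intro}

Let $\{Y_j\}$ be independent identically distributed random variables (rvs) with mean $0$ and variance $1$, and put $S_k=Y_1+\dots+Y_k$. The theory of the random sum $S_N$ has two branches. In that of Robbins \cite{Robbins}, the index $N$ is independent of the summands. In that of Anscombe \cite{Anscombe} and R\'enyi \cite{Renyi}, it may depend on them in any way. The following two results belong to the second branch; Part (ii) follows from the maximal form of Hoeffding's inequality \cite{Hoeffding}.

\begin{theorem}\label{thm:classical}
Let $N$ and $\{N_n\}$ be arbitrary non-negative integer-valued rvs on the same space as $\{Y_j\}$.
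\vskip3pt
\noindent (i) If $N_n/n\to1$ in probability, then $S_{N_n}/\sqrt n$ converges weakly to a standard Gaussian rv.
\vskip3pt
\noindent (ii) If $|Y_1|\le K$ and $N\le n$, then $\mathbb{P}\{|S_N|>t\sqrt n\}\le 2e^{-t^2/(2K^2)}$ for all $t\geq 0$.
\end{theorem}

Bose and Vishwakarma \cite{BV} studied random sums of free, independent and half independent variables $\{a_j\}$ in a non-commutative probability space. Writing $\cS_k=a_1+\dots+a_k$ and $\cS_0=0$, their random sum is
\begin{equation}\label{eq:def}
\cS_N=\sum_{k\ge0}\cS_k\,p_k,\qquad p_k=\mathbb{I}_{\{N=k\}}.
\end{equation}
They obtained analogues of Robbins' theorem, an analogue of Theorem \ref{thm:classical}(i) (their Corollary 7.2), and a central limit theorem (clt) with random scaling (their Theorem 8.1). In all these results, including those of Anscombe type, $N$ commutes with the summands and is independent of them.

Our goal is to find how far this assumption can be removed. Formula \eqref{eq:def} makes sense for any operator $N=\sum kp_k$, and for free summands such operators are the natural way to introduce dependence. Indeed, if the summands generate a factor, as free semi-circle variables do, then uniqueness of the trace forces every commuting index to be independent of them.

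It turns out that Theorem \ref{thm:classical}(i) survives, while Theorem \ref{thm:classical}(ii) is replaced by a different law. For centred summands with unit variance and $\|a_j\|\le K$, we prove that
\begin{equation}\label{eq:intro}
c\,e^{-\pi t}\ \le\ \sup_{0\le N\le n}\varphi\{|\cS_N|>t\sqrt n\}\ \le\ C\,e^{-\pi t},\qquad 0\le t\le \frac{\log n}{\pi}-C,
\end{equation}
where $c,C>0$ depend only on $K$. The supremum is over indices in all tracial $W^*$-probability spaces containing the summands. The rate $\pi$ is the same for all three kinds of independence, and the same bounds hold for the self-adjoint variable $\re\cS_N=(\cS_N+\cS_N^*)/2$. The lower bound is most striking for free summands, for which every $\cS_k/\sqrt n$, $k\le n$, has its spectrum in $[-2K,2K]$.

Sums such as \eqref{eq:def} appear in the theory of quantum stopping times (see \cite{BL, PS, Belton}), where $N$ is adapted to a filtration. They are also Stieltjes integrals against a spectral measure (see \cite{AM}). Non-commutative maximal inequalities, such as Junge's Doob inequality \cite{Junge}, provide a common majorant of the $\cS_k^2$. This controls the second moment of $\cS_N$. It does not control the tail in the classical way, since for free summands the constant $4K^2n$ is such a majorant.

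The mechanism behind \eqref{eq:intro} is the logarithmic growth of triangular truncation. Its link with the Rademacher--Menshov theorem was developed in \cite{KP}, and it was used to obtain lower bounds for non-commutative martingales in \cite{JX}. The norm of triangular truncation on $n\times n$ matrices is asymptotic to $\pi^{-1}\log n$ (see \cite{ACN, Mathias}), and our use of the discrete Fourier transform follows the circulant approach of \cite{Mathias}. The work here is to realize this growth with prescribed summands, on a projection of the largest possible order of trace and with a bounded additive loss, and to prove the matching upper bound. We are not aware of an earlier tail estimate for \eqref{eq:def} with a general index.

In Section \ref{sec:pre}, we fix notation and assumptions. In Section \ref{sec:index}, we define indices and expand $\cS_N$ in a Fourier series. In Section \ref{sec:main}, we state the main result for free summands, Theorem \ref{thm:main}, which also gives the largest possible norm. It is proved in Section \ref{sec:proof}. In Section \ref{sec:other}, we treat independent and half independent summands.

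In Section \ref{sec:anscombe}, we show that, in a tracial $W^*$-probability space, Corollary 7.2 of \cite{BV} holds for arbitrary indices under the same moment assumptions. Section \ref{sec:examples} contains examples on convergence in norm and on random scaling.

\section{Preliminaries}\label{sec:pre}

We refer to \cite{NS} for free probability and to \cite{FK} for non-commutative integration. We write $\iota=\sqrt{-1}$. For a scalar matrix $A$, $\|A\|$ and $\|A\|_{\HS}$ are its operator and Hilbert--Schmidt norms.
\vskip5pt

\noindent\textbf{Tracial $W^*$-probability spaces.} Such a space $(\cM,\varphi)$ is a von Neumann algebra with a faithful normal tracial state. We write $\|x\|$ for the operator norm and $\|x\|_p=\varphi(|x|^p)^{1/p}$. These norms satisfy H\"older's inequality. For self-adjoint $x$, $\varphi\{x>t\}$ is the trace of its spectral projection for $(t,\infty)$. The variables $|x|$ and $|x^*|$ have the same distribution, and for $t,u\ge0$,
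\begin{equation}\label{eq:subadd}
\varphi\{|x+y|>t+u\}\le\varphi\{|x|>t\}+\varphi\{|y|>u\}.
\end{equation}
In particular,
\begin{equation}\label{eq:real}
\varphi\{|\re x|>t\}\le2\varphi\{|x|>t\}.
\end{equation}
Multiplying a row by a column gives
\begin{equation}\label{eq:rowcol}
\Big\|\sum_i x_iy_i\Big\|^2\le\Big\|\sum_i x_ix_i^*\Big\|\,\Big\|\sum_i y_i^*y_i\Big\|.
\end{equation}
If $\{P_i\}$ are pairwise orthogonal projections, $\{x_i\}$ are self-adjoint, and $X=\sum_i x_iP_i$, then
\begin{equation}\label{eq:basic}
XX^*=\sum_i x_iP_ix_i\le\sum_i x_i^2,\qquad \|X\|_2^2=\sum_i\varphi(P_ix_i^2).
\end{equation}
Since $\cM$ is finite, the polar part of any $x\in\cM$ extends to a unitary. Hence there is a unitary $U\in\cM$ with $\varphi(xU)=\|x\|_1$. Finally, if a projection $q$ is free from $\{x,x^*\}$ and $\varphi(x)=0$, then
\begin{equation}\label{eq:free}
\varphi(qx)=0,\qquad\varphi(qxqx^*)=\varphi(q)^2\|x\|_2^2.
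\end{equation}
\vskip5pt

\noindent\textbf{The summands.} Independent variables are understood to commute. Self-adjoint $\{a_j\}$ are \textit{half independent} (see \cite{BCS}) if $a_ia_ja_k=a_ka_ja_i$ for all $i,j,k$, the variables $\{a_j^2\}$ are independent, and a monomial has trace zero unless each $a_j$ occupies equally many odd and even positions in it. We use the following two conditions.
\vskip5pt

\noindent\textbf{Condition M.} The variables $\{a_j\}$ are self-adjoint elements of $\bigcap_{p<\infty}L^p(\cM,\varphi)$, and are free, independent or half independent. Further, $\varphi(a_j)=0$, $\varphi(a_j^2)=1$, and $\sup_j\|a_j\|_p<\infty$ for every $p<\infty$.
\vskip5pt

\noindent\textbf{Condition B.} Condition \textbf{M} holds, and $\|a_j\|\le K$ for all $j$.
\vskip5pt

Under Condition \textbf{B}, the positive constants $c,C$ depend only on $K$. Under Condition \textbf{M}, $C_p$ depends only on $p$ and the moment bounds. Their values may change from line to line.

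\begin{lemma}\label{lem:khin}
Under Condition \textbf{M}, $\{a_j\}$ is orthonormal in $L^2$. Moreover, $\|x\|_p\le C_p\|x\|_2$ for every $p<\infty$ and every finite complex linear combination $x=\sum\alpha_ja_j$.
\end{lemma}

\begin{proof}
In all three cases, a monomial in which some $a_j$ occurs exactly once has trace zero. This gives orthonormality. For even $p$, expand $\varphi((x^*x)^{p/2})$, and group the monomials by the partition of $\{1,\dots,p\}$ that records equal indices. Only partitions $\sigma$ without singletons contribute. By H\"older's inequality, each contributes at most
\[
\sup_j\|a_j\|_p^p\prod_{V\in\sigma}\sum_j|\alpha_j|^{|V|}\le\sup_j\|a_j\|_p^p\,\|x\|_2^p.\qedhere
\]
\end{proof}

\section{Random sums with a non-commuting index}\label{sec:index}

Let $\cA$ be the von Neumann algebra generated by $\{a_j\}$. An \textit{extension} is a tracial $W^*$-probability space $(\cM,\varphi)$ that contains $\cA$, with the same unit and the same trace on $\cA$. An \textit{index} is an operator $N=\sum_{k\ge0}kp_k$, where $\{p_k\}$ are pairwise orthogonal projections with sum $1$ in some extension. No relation between $N$ and $\cA$ is assumed. For an operator-valued function $F$, put
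\[
F(N)\coloneqq\sum_kF(k)p_k.
\]
This defines $\cS_N$ as in \eqref{eq:def}. The setting of \cite{BV} corresponds to $\cM=\cA\,\overline\otimes\,L^\infty(\mathbb{P})$, with $N$ in the second factor.

\begin{remark}
One might use $\sum_kp_k\cS_kp_k$ instead, but that variable discards most of the sum. If $N$ is free from $\cA$, its second moment is $\sum_kk\varphi(p_k)^2$, by \eqref{eq:free}. This is $o(n)$ when $N$ is uniform on $\{n,\dots,n+\lfloor\sqrt n\rfloor\}$, so Theorem \ref{thm:classical}(i) has no analogue for it.
\end{remark}

Fix $n$, and let $\cL$ be the real linear span of $a_1,\dots,a_n$. Let $\omega$ range over the $n$th roots of unity, and define
\[
\hat a_\omega\coloneqq\frac1{\sqrt n}\sum_{j=1}^n\bar\omega^ja_j,\qquad
c_\omega\coloneqq\frac1{n(1-\bar\omega)},\quad\lambda_\omega\coloneqq|c_\omega|\quad(\omega\ne1),\qquad
y\coloneqq-\sum_{\omega\ne1}c_\omega\hat a_\omega.
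\]
The variables $\{\hat a_\omega\}$, including $\hat a_1=\cS_n/\sqrt n$, are orthonormal. Write $\omega=e^{2\pi\iota r/n}$ with $-n/2<r\le n/2$. For $\ell\ge1$, let $D_\ell$ be the set of $\omega$ with $2^{\ell-1}\le|r|<2^\ell$. It is closed under conjugation, and is empty if $2^\ell>n$. Put
\[
F_0(k)\coloneqq y+\frac kn\,\hat a_1,\qquad F_\ell(k)\coloneqq\sum_{\omega\in D_\ell}c_\omega\hat a_\omega\omega^k,\qquad
\Lambda_L\coloneqq\sum_{\ell=1}^L\sum_{\omega\in D_\ell}\lambda_\omega,\qquad\beta\coloneqq\frac{\log2}{\pi}.
\]

\begin{lemma}\label{lem:fourier}
(i) For every index $0\le N\le n$,
\begin{equation}\label{eq:fourier}
\frac{\cS_N}{\sqrt n}=y+\hat a_1\frac Nn+\sum_{\omega\ne1}c_\omega\hat a_\omega\,\omega^N=\sum_{\ell\ge0}F_\ell(N).
\end{equation}
(ii) For $\ell\ge1$, $\sum_{\omega\in D_\ell}\lambda_\omega^2\le2^{-\ell-2}$, and hence $\sum_{\omega\ne1}\lambda_\omega^2\le1/4$. Moreover,
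\[
\Lambda_L\le\beta L+1,\qquad\sum_{\omega\ne1}\lambda_\omega\ge\frac{\log n}\pi-1,\qquad\sum_{\omega\ne1}\sqrt{\lambda_\omega}\le\sqrt{2n}.
\]
(iii) The variables $y$, $\hat a_1$ and $F_\ell(k)$ lie in $\cL$, and $\|y\|_2\le1/2$. For $\ell\ge1$ and $0\le k,k'\le n$,
\[
\|F_\ell(k)\|_2^2\le2^{-\ell-2},\qquad\|F_\ell(k)-F_\ell(k')\|_2^2\le|k-k'|/n.
\]
\end{lemma}

\begin{proof}
(i) We have $a_j=n^{-1/2}\sum_\omega\omega^j\hat a_\omega$, and $\sum_{j=1}^k\omega^j=(\omega^k-1)/(1-\bar\omega)$ for $\omega\ne1$. This gives \eqref{eq:fourier} with $k$ in place of $N$. Multiply on the right by $p_k$ and add.

(ii) Here $\lambda_\omega=(2n\sin(\pi|r|/n))^{-1}$. On $(0,\pi/2]$, we have $2x/\pi\le\sin x\le x$ and $1/\sin x\le1/x+1$. Hence,
\[
\frac1{2\pi|r|}\le\lambda_\omega\le\min\Big\{\frac1{2\pi|r|}+\frac1{2n},\ \frac1{4|r|}\Big\}.
\]
All the claims follow by summing over $r$, since $D_\ell$ has at most $2^\ell$ elements.

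(iii) The terms for $\omega$ and $\bar\omega$ give conjugate coefficients to each $a_j$, so the total coefficients are real. The bounds on $y$ and $F_\ell(k)$ follow from (ii). Finally, $F_\ell(k)-F_\ell(k')$ is the orthogonal projection of $(\cS_k-\cS_{k'})/\sqrt n$ on the span of $\{\hat a_\omega:\omega\in D_\ell\}$.
\end{proof}

\section{Tails of free random sums}\label{sec:main}

The following is our main result. We prove it in Section \ref{sec:proof}.

\begin{theorem}\label{thm:main}
Let $\{a_j\}$ be free and satisfy Condition \textbf{B}. There are constants $c,C>0$, depending only on $K$, such that the following hold for every $n\geq1$.
\vskip5pt
\noindent (i) For every index $0\le N\le n$ and every $t\ge0$,
\[
\varphi\{|\cS_N|>t\sqrt n\}\le Ce^{-\pi t}.
\]
(ii) For every $0\le t\le\pi^{-1}\log n-C$, there is an index $0\le N\le n$ such that
\[
\varphi\{\re\cS_N>t\sqrt n\}\ge ce^{-\pi t}\quad\text{and}\quad\varphi\{|\cS_N|>t\sqrt n\}\ge ce^{-\pi t}.
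\]
(iii) Every index $0\le N\le n$ satisfies $\|\cS_N\|\le\sqrt n\,(\pi^{-1}\log n+C)$. There is an index, uniformly distributed on $\{1,\dots,n\}$, for which
\[
\|\cS_N\|\ge\|\re\cS_N\|\ge\sqrt n\,(\pi^{-1}\log n-C).
\]
\end{theorem}

If $N$ commutes with $\cA$, then $\|\cS_N\|\le\max_{k\le n}\|\cS_k\|\le2K\sqrt n$, by Lemma \ref{lem:haagerup} below. So the $L^p$ norms of $\cS_N/\sqrt n$ are then bounded in $p$. For a general index they can grow linearly, which is faster than the order $\sqrt p$ allowed by Theorem \ref{thm:classical}(ii).

\begin{corollary}\label{cor:moments}
Under the assumptions of Theorem \ref{thm:main}, uniformly for $1\le p\le\log n-C$,
\[
\sup_{0\le N\le n}\frac{\|\cS_N\|_p}{\sqrt n}=\frac p{\pi e}+O(\log 2p).
\]
Moreover, $\sup_n\sup_{0\le N\le n}\varphi\big(\exp(\theta|\cS_N|/\sqrt n)\big)$ is finite for $\theta<\pi$, and infinite for $\theta>\pi$.
\end{corollary}

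\begin{proof}
Integrating Part (i) gives $\|\cS_N/\sqrt n\|_p^p\le C\,\Gamma(p+1)\pi^{-p}$. Part (ii) with $t=p/\pi$ gives an index with $\|\cS_N/\sqrt n\|_p^p\ge c\,(p/(\pi e))^p$. Now use Stirling's formula. The exponential moments are bounded for $\theta<\pi$ by Part (i). By Part (ii), their supremum is at least $ce^{(\theta-\pi)t}$ for all $t\geq0$ when $\theta>\pi$.
\end{proof}

\begin{remark}
Suppose $\{a_j\}$ are free semi-circle variables.

(i) No extension is then needed. The construction uses only a unital matrix algebra free from $a_1,\dots,a_n$, and the II$_1$ factor generated by $a_{n+1},a_{n+2}$ contains one of each size.

(ii) For large $t$, the indices in Theorem \ref{thm:main}(ii) cannot be stopping times. If each $\mathbb{I}_{\{N\ge j\}}$ lies in the von Neumann algebra of $a_1,\dots,a_{j-1}$, then $\cS_N=\sum_ja_j\mathbb{I}_{\{N\ge j\}}$ is a free stochastic integral. Its norm is $O(\sqrt n)$ by the free Burkholder--Gundy inequality of \cite{BS}. In the classical case, by contrast, a first passage time maximizes the tail.
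\end{remark}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We need the following inequalities of Haagerup type. They are known in much greater generality (see \cite{JPX} and the references there), and we include the standard short argument.

\begin{lemma}\label{lem:haagerup}
Let $\{a_j\}$ be free and satisfy Condition \textbf{B}. For all scalars $\{\alpha_j\}$ and every $n\times n$ matrix $A$,
\[
\Big\|\sum_j\alpha_ja_j\Big\|\le2K\Big(\sum_j|\alpha_j|^2\Big)^{1/2},\qquad
\Big\|\sum_{i,j}A_{ij}a_ia_j-\Tr A\Big\|\le5K^2\|A\|_{\HS}.
\]
\end{lemma}

\begin{proof}
Let $\cA$ act on $L^2(\cA)$, and let $\cA_i$ be generated by $a_i$. Let $\Pi_i$ be the projection on the closed span of the reduced words whose first letter is in $\cA_i$. These projections are pairwise orthogonal. If $x_i\in\cA_i$ is centred, then $(1-\Pi_i)x_i(1-\Pi_i)=0$, so that $x_i=\Pi_ix_i+(1-\Pi_i)x_i\Pi_i$. By \eqref{eq:rowcol},
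\begin{equation}\label{eq:linear}
\Big\|\sum_ix_i\Big\|\le2\Big(\sum_i\|x_i\|^2\Big)^{1/2}.
\end{equation}
This proves the first inequality. It also gives $\|\sum_iA_{ii}(a_i^2-1)\|\le2K^2\|A\|_{\HS}$.

Put $T_i=(1-\Pi_i)a_i\Pi_i$. Then $a_i=\Pi_ia_i+T_i=a_i\Pi_i+T_i^*$, and $T_iT_j^*=0$ for $i\ne j$. Therefore,
\[
\sum_{i\ne j}A_{ij}a_ia_j=\sum_i\Pi_ia_i\Big(\sum_{j\ne i}A_{ij}a_j\Big)+\sum_j\Big(\sum_{i\ne j}A_{ij}T_i\Big)a_j\Pi_j.
\]
By \eqref{eq:rowcol} and \eqref{eq:linear}, the first sum has norm at most $2K^2\|A\|_{\HS}$. Applying \eqref{eq:rowcol} twice, the second has norm at most $K^2\|A\|_{\HS}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}(i)}]
Fix an integer $L\ge0$. By \eqref{eq:fourier}, $\cS_N/\sqrt n=F_0(N)+W+R$, where
\[
W=\sum_{\ell=1}^LF_\ell(N),\qquad R=\sum_{\ell>L}F_\ell(N).
\]
By Lemma \ref{lem:haagerup}, $\|F_0(N)\|\le\|y\|+\|\hat a_1\|\le3K$. Next, with $\omega$ ranging over $D_1\cup\dots\cup D_L$,
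\[
W=\sum_\omega\big(\lambda_\omega^{1/2}\hat a_\omega\big)\big(\lambda_\omega^{-1/2}c_\omega\omega^N\big),
\]
and each $\omega^N$ is unitary. We have $\sum_\omega\lambda_\omega\hat a_\omega\hat a_\omega^*=\sum A_{ij}a_ia_j$, where $A$ is Hermitian and its non-zero eigenvalues are these $\lambda_\omega$. Thus $\Tr A=\Lambda_L$ and $\|A\|_{\HS}\le1/2$. From \eqref{eq:rowcol} and Lemma \ref{lem:haagerup}, $\|W\|^2\le(\Lambda_L+5K^2/2)\Lambda_L$. Hence,
\begin{equation}\label{eq:low}
\|F_0(N)+W\|\le\beta L+1+2K^2+3K.
\end{equation}
For the remainder, \eqref{eq:basic} and Lemmas \ref{lem:haagerup} and \ref{lem:fourier} give
\[
\|R\|_2^2\le\max_k\Big\|\sum_{\ell>L}F_\ell(k)\Big\|^2\le4K^2\sum_{\ell>L}2^{-\ell-2}=K^22^{-L}.
\]
By \eqref{eq:subadd} and Chebyshev's inequality,
\begin{equation}\label{eq:dyadictail}
\varphi\{|\cS_N|>(\beta L+C)\sqrt n\}\le\varphi\{|R|>1\}\le C2^{-L}=Ce^{-\pi\beta L}.
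\end{equation}
For $t\ge C$, take $L=\lfloor(t-C)/\beta\rfloor$. Smaller values of $t$ are covered by increasing the constant.
\end{proof}

The lower bounds come from the next construction, which does not need the summands to be free. We choose $N$ so that, on a projection of trace $1/m$, all the terms of the Fourier expansion point in the same direction.

\begin{proposition}\label{prop:lower}
Suppose Condition \textbf{B} holds, and let $m\ge2$ and $d\ge1$ be integers. The tracial free product $\cM=\cA*M_m(\mathbb{C})$ contains a projection $q$ with $\varphi(q)=1/m$, and an index $N$ uniformly distributed on $\{d,2d,\dots,md\}$, such that
\[
m\,\varphi(q\re\cS_N)\ge\sqrt{md}\,\Big(\frac{\log m}\pi-C\Big).
\]
\end{proposition}

\begin{proof}
Let $\xi_i=d^{-1/2}(\cS_{id}-\cS_{(i-1)d})$, $1\le i\le m$. These are self-adjoint and orthonormal. We use the notation of Section \ref{sec:index} with $m$ and $\{\xi_i\}$ in place of $n$ and $\{a_j\}$. Index the matrix units $E_{\omega\omega'}$ of $M_m(\mathbb{C})$ by the $m$th roots of unity. Put
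\[
q=E_{11},\qquad b_\omega=\frac{c_\omega}{\lambda_\omega}\hat\xi_\omega,\qquad Z=\sum_{\omega\ne1}\lambda_\omega E_{\omega1}b_\omega.
\]

\noindent\textit{Step 1: the $L^1$ norm of $Z$.} In this step, sums run over roots different from $1$. Write $H=ZZ^*=H_0+\Delta$, where
\[
H_0=\sum_\omega\lambda_\omega^2E_{\omega\omega},\qquad
\Delta=\sum_{\omega,\omega'}\lambda_\omega\lambda_{\omega'}E_{\omega1}\gamma_{\omega\omega'}E_{1\omega'},\qquad
\gamma_{\omega\omega'}=b_\omega b_{\omega'}^*-\mathbb{I}_{\{\omega=\omega'\}}.
\]
The variables $\gamma_{\omega\omega'}\in\cA$ are centred, and $\gamma_{\omega'\omega}=\gamma_{\omega\omega'}^*$. By Lemma \ref{lem:khin}, $\|\gamma_{\omega\omega'}\|_2^2\le\|b_\omega\|_4^2\|b_{\omega'}\|_4^2\le B$, where $B$ depends only on $K$.

For $u>0$, let $G=(H_0+u^2)^{-1}$. By \eqref{eq:free}, $\varphi(\Delta T)=0$ for every diagonal $T\in M_m(\mathbb{C})$, and
\begin{align}
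\varphi(\Delta G\Delta G)&=\sum_{\omega,\omega'}\frac{\lambda_\omega^2\lambda_{\omega'}^2\,\varphi(q\gamma_{\omega\omega'}q\gamma_{\omega\omega'}^*)}{(\lambda_\omega^2+u^2)(\lambda_{\omega'}^2+u^2)}
\le\frac B{m^2}\sum_{\omega,\omega'}\frac{\lambda_\omega^2\lambda_{\omega'}^2}{(\lambda_\omega^2+u^2)(\lambda_{\omega'}^2+u^2)}.\label{eq:second}
\end{align}
Put $J=H+u^2$. Expanding $(J^{-1}-G)J(J^{-1}-G)\ge0$ gives $J^{-1}\ge G-G\Delta G$. Since $H\ge0$ and the terms linear in $\Delta$ have trace zero,
\begin{equation}\label{eq:resolvent}
\varphi\big(H(H+u^2)^{-1}\big)\ge\varphi\big(H_0(H_0+u^2)^{-1}\big)-\varphi(\Delta G\Delta G).
\end{equation}
We integrate \eqref{eq:resolvent}, using \eqref{eq:second} and the identities
\[
\frac2\pi\int_0^\infty\frac{x\,\mathrm{d}u}{x+u^2}=\sqrt x,\qquad
\frac2\pi\int_0^\infty\frac{\lambda^2\mu^2\,\mathrm{d}u}{(\lambda^2+u^2)(\mu^2+u^2)}=\frac{\lambda\mu}{\lambda+\mu}\le\frac{\sqrt{\lambda\mu}}2.
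\]
As $\|Z\|_1=\varphi(H^{1/2})$, Lemma \ref{lem:fourier}(ii) yields
\begin{equation}\label{eq:Z}
m\|Z\|_1\ge\sum_\omega\lambda_\omega-\frac B{2m}\Big(\sum_\omega\sqrt{\lambda_\omega}\Big)^2\ge\frac{\log m}\pi-1-B.
\end{equation}

\noindent\textit{Step 2: the index.} Since $qZ=0$, the element $Z(1-q)$ belongs to $(1-q)\cM(1-q)$. Choose a unitary $U'$ of this corner with $\varphi(Z(1-q)U')=\|Z(1-q)\|_1$, and put $U=q+U'$. Now $\varphi(Zq)=\varphi(qZ)=0$. Also, $\|Z\|_2^2=\varphi(H_0)\le1/m$, so $\|Zq\|_1\le\|Z\|_2\|q\|_2\le1/m$. Hence,
\begin{equation}\label{eq:ZU}
\varphi(ZU)=\|Z(1-q)\|_1\ge\|Z\|_1-\frac1m.
\end{equation}
Let $\{\epsilon_\omega\}$ be the standard basis of $\mathbb{C}^m$. The vectors $f_k=m^{-1/2}\sum_\omega\bar\omega^k\epsilon_\omega$, $1\le k\le m$, form an orthonormal basis, and $\epsilon_\omega=m^{-1/2}\sum_k\omega^kf_k$. Define $N_0\in M_m(\mathbb{C})$ by $N_0f_k=kf_k$. Then $\omega^{N_0}\epsilon_1=\epsilon_\omega$, that is, $\omega^{N_0}q=E_{\omega1}$. Set
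\[
N\coloneqq d\,UN_0U^*.
\]
This index is uniform on $\{d,\dots,md\}$. Since $U^*q=q$, it satisfies $\omega^{N/d}q=UE_{\omega1}$.
\vskip5pt

\noindent\textit{Step 3: the random sum.} Apply \eqref{eq:fourier} to $\{\xi_i\}$ and the index $N/d$. We get
\[
\frac{\varphi(q\cS_Nq)}{\sqrt{md}}=\varphi(qy)+\varphi\Big(q\hat\xi_1\frac N{md}q\Big)+\sum_{\omega\ne1}\lambda_\omega\varphi(qb_\omega UE_{\omega1}).
\]
The first term vanishes by \eqref{eq:free}. The second has modulus at most $\|q\hat\xi_1\|_2\|q\|_2=1/m$. By traciality, the last sum equals $\varphi(ZU)$. Take real parts, and use \eqref{eq:Z} and \eqref{eq:ZU}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}(ii)}]
Let $1\le d\le n/2$ and $m=\lfloor n/d\rfloor$. Then $1-1/m\le\sqrt{md/n}\le1$. Take $q$ and $N$ from Proposition \ref{prop:lower}, and put $X=\re\cS_N/\sqrt n$. As $(\log m)/m\le1$, there is $C'=C'(K)>0$ such that
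\[
m\,\varphi(qX)\ge\pi^{-1}\log m-C'.
\]
Given $0\le t\le\pi^{-1}\log n-C'-2$, let $m_0=\lceil e^{\pi(t+C'+2)}\rceil$. Then $2\le m_0\le n$. Choosing $d=\lfloor n/m_0\rfloor$ gives $m_0\le m\le2m_0$. Thus $m\le Ce^{\pi t}$ and $m\varphi(qX)\ge t+2$.

Since $X\le t+(X-t)_+$, it follows that $m\varphi((X-t)_+)\ge2$. By Part (i) and \eqref{eq:real}, for any $b>0$,
\[
2\le m\int_t^\infty\varphi\{X>u\}\,\mathrm{d}u\le mb\,\varphi\{X>t\}+Ce^{-\pi b}.
\]
Choose $b=b(K)$ so that the last term is at most $1$. Then $\varphi\{X>t\}\ge1/(mb)\ge ce^{-\pi t}$. The bound for $|\cS_N|$ follows from \eqref{eq:real}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}(iii)}]
For $L=\lfloor\log_2n\rfloor$, we have $R=0$, and \eqref{eq:low} gives the upper bound. The lower bound is trivial for $n=1$. For $n\geq2$, use Proposition \ref{prop:lower} with $m=n$ and $d=1$.
\end{proof}

\section{Tails under other forms of independence}\label{sec:other}

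Independent and half independent summands obey the same law. In particular, Theorem \ref{thm:classical}(ii) fails for the simple random walk once the index is allowed not to commute with it.

\begin{theorem}\label{thm:other}
Let $\{a_j\}$ be independent or half independent, and satisfy Condition \textbf{B}. Then Parts (i) and (ii) of Theorem \ref{thm:main}, and Corollary \ref{cor:moments}, remain true.
\end{theorem}

Lemma \ref{lem:haagerup} is not available here, so the low frequencies are no longer bounded in norm. We compensate by making the frequency cut-off random.

Let $\cZ$ be the centre of $\cA$. In both cases $a_ia_j+a_ja_i\in\cZ$, because $a_ia_ja_k=a_ka_ja_i$. Hence $Q_A\coloneqq\sum A_{ij}a_ia_j\in\cZ$ for every real symmetric matrix $A$. In particular, $x^2\in\cZ$ for $x\in\cL$.

By Proposition 2.8 of \cite{BCS}, half independent $\{a_j\}$ have the joint distribution of the matrices $\left(\begin{smallmatrix}0&\zeta_j\\ \bar\zeta_j&0\end{smallmatrix}\right)$, where $\{\zeta_j\}$ are independent centred complex rvs. Here $|\zeta_j|\le K$. So in both cases, $Q_A$ is distributed as $X^{T}AX+Y^{T}AY$, where each of the real vectors $X,Y$ has independent centred coordinates bounded by $K$ (with $Y=0$ in the independent case).

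For such a vector, the Hanson--Wright inequality (Theorem 1.1 of \cite{RV}) states that $X^TAX$ deviates from its mean by more than $u$ with probability at most $2\exp(-c\min\{u^2/\|A\|_{\HS}^2,u/\|A\|\})$. Applying it to $X$ and $Y$, we get $c_0=c_0(K)>0$ such that
\begin{equation}\label{eq:HW}
\varphi\{Q_A>\Tr A+u\}\le4\exp\Big(-c_0\min\Big\{\frac{u^2}{\|A\|_{\HS}^2},\frac u{\|A\|}\Big\}\Big),\qquad u\ge0.
\end{equation}
The next two lemmas, under the assumptions of Theorem \ref{thm:other}, control the discarded frequencies.

\begin{lemma}\label{lem:four}
Let $x_1,\dots,x_m\in\cL$ satisfy $\|x_i\|_{12}\le\rho$, where $\rho>0$. Let $P_1,\dots,P_m$ be pairwise orthogonal projections in an extension, and let $h\in\cZ$ be a projection. Then
\[
\Big\|h\sum_ix_iP_i\Big\|_4\le7\rho\,m^{1/4}\varphi(h)^{1/8}.
\]
\end{lemma}

\begin{proof}
Let $x_{i,0}=hx_i\mathbb{I}_{\{|x_i|\le\rho\}}$, and $x_{i,r}=hx_i\mathbb{I}_{\{2^{r-1}\rho<|x_i|\le2^r\rho\}}$ for $r\ge1$. The bound on the twelfth moment gives $\varphi(x_{i,r}^4)\le2^{-8(r-1)}\rho^4$ for all $r\ge0$. By the Cauchy--Schwarz inequality,
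\[
\varphi(x_{i,r}^2)\le16^{1-r}\rho^2\varphi(h)^{1/2}.
\]
Put $X_r=\sum_ix_{i,r}P_i$ and $Q_r=\sum_ix_{i,r}^2\in\cZ$. By \eqref{eq:basic}, $X_rX_r^*\le Q_r$. As $Q_r$ commutes with $x_{i,r}$, we have $x_{i,r}Q_rx_{i,r}\le4^r\rho^2Q_r$. Therefore,
\[
\|X_r\|_4^4\le\varphi(X_r^*Q_rX_r)=\sum_i\varphi(P_ix_{i,r}Q_rx_{i,r})\le4^r\rho^2\varphi(Q_r)\le16\cdot4^{-r}m\rho^4\varphi(h)^{1/2}.
\]
Take fourth roots and sum over $r\ge0$.
\end{proof}

For integers $k,i\ge0$, put $[k]_i=2^i\lfloor k/2^i\rfloor$. Note that $[k]_i$ determines $[k]_{i+1}$, and that their difference is $0$ or $2^i$. If $2^i\le n$, then $[k]_i$ takes at most $2n2^{-i}$ values for $0\le k\le n$.

\begin{lemma}\label{lem:block}
For every index $0\le N\le n$, every projection $h\in\cZ$ and every $\ell\ge0$,
\[
\|hF_\ell(N)\|_4\le C\,2^{-\ell/4}\varphi(h)^{1/8}.
\]
\end{lemma}

\begin{proof}
For $\ell=0$, the left side is at most $\|h\|_8(\|y\|_8+\|\hat a_1\|_8)$, and Lemma \ref{lem:khin} applies. Let $\ell\ge1$. We may assume that $2^\ell\le n$. Choose $i_0\ge0$ with $2^{i_0}\le n2^{-\ell}<2^{i_0+1}$, and write
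\[
F_\ell(k)=\sum_{i=0}^{i_0}\Phi_i(k),\qquad \Phi_{i_0}(k)=F_\ell([k]_{i_0}),\qquad \Phi_i(k)=F_\ell([k]_i)-F_\ell([k]_{i+1})\quad(i<i_0).
\]
Each $\Phi_i(k)\in\cL$ depends only on $[k]_i$. By Lemmas \ref{lem:fourier}(iii) and \ref{lem:khin}, $\|\Phi_i(k)\|_{12}\le C(2^i/n)^{1/2}$. Group the $p_k$ according to the value of $[k]_i$, and apply Lemma \ref{lem:four} with $m\le2n2^{-i}$. This gives
\[
\|h\Phi_i(N)\|_4\le C(2^i/n)^{1/4}\varphi(h)^{1/8}.
\]
Summing over $i\le i_0$ completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:other}}]
The proofs of Theorem \ref{thm:main}(ii) and Corollary \ref{cor:moments} used freeness only through Theorem \ref{thm:main}(i). So it is enough to prove the tail bound in \eqref{eq:dyadictail} for each integer $L\ge0$.

Let $\delta=\min\{1/4,c_0/(12\pi)\}$ and $\nu_\omega=\min\{\lambda_\omega,\delta\}$. Put $V_{-1}=0$ and
\[
V_\ell=\delta y^2+\delta\hat a_1^2+\sum_{\omega\in D_1\cup\dots\cup D_\ell}\nu_\omega\hat a_\omega\hat a_\omega^*,\qquad\ell\ge0.
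\]
As $\nu_{\bar\omega}=\nu_\omega$, we have $V_\ell=Q_A$ for a real symmetric $A$. By Lemma \ref{lem:fourier}, $\|A\|\le3\delta$, $\|A\|_{\HS}\le1$ and $\Tr A\le\beta\ell+2$. Thus $\{V_\ell\}$ is an increasing sequence in $\cZ$, and \eqref{eq:HW} gives
\[
\varphi\{V_\ell>\beta\ell+2+u\}\le4\exp(-\min\{c_0u^2,4\pi u\})\le Ce^{-4\pi u},\qquad u\ge0.
\]
For $0\le\ell\le L$, let $g_\ell=\mathbb{I}_{\{V_\ell\le\beta L+2\}}\in\cZ$. These projections decrease in $\ell$, and
\begin{equation}\label{eq:g}
\varphi(1-g_\ell)\le C2^{-4(L-\ell)}.
\end{equation}
By \eqref{eq:fourier}, $\cS_N/\sqrt n=W+R$, where now
\[
W=\sum_{\ell=0}^Lg_\ell F_\ell(N),\qquad R=\sum_{\ell=0}^L(1-g_\ell)F_\ell(N)+\sum_{\ell>L}F_\ell(N).
\]
To bound $W$, apply \eqref{eq:rowcol} to
\[
W=(\delta^{1/2}g_0y)\,\delta^{-1/2}+(\delta^{1/2}g_0\hat a_1)\Big(\delta^{-1/2}\frac Nn\Big)+\sum_{\ell=1}^L\sum_{\omega\in D_\ell}(\nu_\omega^{1/2}g_\ell\hat a_\omega)(\nu_\omega^{-1/2}c_\omega\omega^N).
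\]
The left factors contribute $\sum_{\ell=0}^Lg_\ell(V_\ell-V_{\ell-1})$. View $\cZ$ as an algebra of functions. At each point, this sum is either $0$ or equals $V_\ell$ for the last $\ell$ with $g_\ell=1$. So it is at most $\beta L+2$. Since $\lambda_\omega^2/\nu_\omega\le\lambda_\omega+\lambda_\omega^2/\delta$, the right factors contribute at most $\Lambda_L+3/\delta$. Hence $\|W\|\le\beta L+C$.

By Lemma \ref{lem:block} and \eqref{eq:g},
\[
\|R\|_4\le C\sum_{\ell=0}^L2^{-\ell/4}2^{-(L-\ell)/2}+C\sum_{\ell>L}2^{-\ell/4}\le C2^{-L/4}.
\]
Thus $\varphi\{|R|>1\}\le C2^{-L}$, and \eqref{eq:dyadictail} follows from \eqref{eq:subadd}.
\end{proof}

\section{$*$-convergence with an arbitrary index}\label{sec:anscombe}

We now show that the above phenomenon does not affect convergence of moments when the index is concentrated. The summands need not be bounded in this section. The proof uses the dyadic decomposition of Rademacher and Menshov.

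\begin{theorem}\label{thm:anscombe}
Suppose Condition \textbf{M} holds, and let $2\le p<\infty$. For every index $N$ with $\|N\|_{2p}<\infty$, the series \eqref{eq:def} converges in $L^p$. Moreover, for every integer $w\ge0$,
\[
\|\cS_N-\cS_w\|_p\le C_p\|N-w\|_{2p}^{1/2}.
\]
\end{theorem}

\begin{proof}
We first show that, for all $2\le p<\infty$,
\begin{equation}\label{eq:Lp}
\|\cS_N\|_p\le C_p\sqrt n\quad\text{whenever}\quad0\le N\le n.
\end{equation}
Since $\cS_k=\sum_{i:2^i\le n}(\cS_{[k]_i}-\cS_{[k]_{i+1}})$, we have $\cS_N=\sum_iX_i$ with $X_i=\sum_{r=1}^mx_rP_r$. Here $m\le2n2^{-i}$, the projections $P_r$ are pairwise orthogonal, and each $x_r$ is either $0$ or a sum of $2^i$ consecutive summands. By \eqref{eq:basic} and Lemma \ref{lem:khin},
\[
\|X_i\|_2^2\le\sum_r\varphi(P_r)^{1/2}\|x_r\|_4^2\le C_p\,n\,(2^i/n)^{1/2},\qquad
\|X_i\|_{2p}^2\le\Big\|\sum_rx_r^2\Big\|_p\le C_pn.
\]
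With $\theta=1/(p-1)$, H\"older's inequality gives
\[
\|X_i\|_p\le\|X_i\|_2^\theta\|X_i\|_{2p}^{1-\theta}\le C_p\sqrt n\,(2^i/n)^{\theta/4}.
\]
Summing over $i$ proves \eqref{eq:Lp}.

Now let $\rho=\|N-w\|_{2p}$, which we may assume to be positive. Put $g_0=\mathbb{I}_{\{|N-w|\le\rho\}}$, and $g_r=\mathbb{I}_{\{2^{r-1}\rho<|N-w|\le2^r\rho\}}$ for $r\ge1$. Then $\|g_r\|_{2p}\le2^{1-r}$. The index $N_r=Ng_r+w(1-g_r)$ takes values in an integer interval $[u,u']$, with $u\ge0$, which contains $w$ and has length at most $2^{r+1}\rho$. Apply \eqref{eq:Lp}, with exponent $2p$, to the summands $\{a_{u+j}\}$ and the indices $N_r-u$ and $w-u$. We obtain
\[
\|(\cS_{N_r}-\cS_w)g_r\|_p\le\|\cS_{N_r}-\cS_w\|_{2p}\|g_r\|_{2p}\le C_p2^{-r/2}\sqrt\rho.
\]
The variable on the left is the sum of $(\cS_k-\cS_w)p_k$ over those $k$ with $p_k\le g_r$. Its sub-sums satisfy the same bound, since they are obtained by multiplying on the right by a projection. Summing over $r$ proves both assertions.
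\end{proof}

Let $s$, $z$ and $r_S$ denote standard semi-circle, Gaussian and symmetrized Rayleigh variables, and let $\stackrel{*}{\to}$ denote convergence of all $*$-moments.

\begin{corollary}\label{cor:anscombe}
Suppose Condition \textbf{M} holds, and let $w_n\to\infty$ be positive integers. Let $\{N_n\}$ be indices such that $N_n/w_n\to1$ in probability, and $\sup_n\varphi[(N_n/w_n)^m]<\infty$ for each $m\in\mathbb{N}$. Then $\cS_{N_n}/\sqrt{w_n}\stackrel{*}{\to}s$, $z$ or $r_S$, according as $\{a_j\}$ are free, independent or half independent.
\end{corollary}

\begin{proof}
The assumptions give $\|N_n/w_n-1\|_{2p}\to0$ for every $p<\infty$. By Theorem \ref{thm:anscombe}, $(\cS_{N_n}-\cS_{w_n})/\sqrt{w_n}\to0$ in every $L^p$. By the three non-random clts (see Theorem 2.1 of \cite{BV}), the moments of $\cS_{w_n}/\sqrt{w_n}$ converge to those of $s$, $z$ or $r_S$, respectively. H\"older's inequality completes the proof.
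\end{proof}

\section{Some examples}\label{sec:examples}

The first example shows that Corollary \ref{cor:anscombe} does not extend to the operator norm.

\begin{example}
Let $\{a_j\}$ be free and satisfy Condition \textbf{B}, and let $1\le h_n\le n$ be integers. Theorem \ref{thm:main}(iii), applied to $\{a_{n+j}\}$, gives
\[
\sup_{n\le N\le n+h_n}\|\cS_N-\cS_n\|=\sqrt{h_n}\,\Big(\frac{\log h_n}\pi+O(1)\Big).
\]
This is $o(\sqrt n)$ if and only if $h_n=o(n/\log^2n)$. For commuting indices, $h_n=o(n)$ is enough.

Taking $h_n=\lfloor n/\log n\rfloor$ for $n\geq 3$, we get indices with $\|N_n/n-1\|\to0$ and $\cS_{N_n}/\sqrt n\stackrel{*}{\to}s$, but $\|\cS_{N_n}\|/\sqrt n\to\infty$. Thus the convergence of supports in the free clt (see \cite{BeV}) is lost.
\end{example}

Theorem 8.1 of \cite{BV} gives $\cS_{N_n}/\sqrt{N_n}\stackrel{*}{\to}s$ for free identically distributed summands and an independent positive index, assuming only that $N_n/n$ tends in probability to a positive constant. This is false for general indices.

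\begin{example}
Let $\{a_j\}$ be free standard semi-circle variables, so that $\|\cS_k/\sqrt k\|=2$ for all $k\geq1$. Fix $m\geq2$. Choose $0=k_0<k_1<\dots<k_m$ growing so fast that the free standard semi-circle variables $s_i=(\cS_{k_i}-\cS_{k_{i-1}})/\sqrt{k_i-k_{i-1}}$ satisfy $\|\cS_{k_i}/\sqrt{k_i}-s_i\|\le1/m$.

In $\cM=\cA*M_m(\mathbb{C})$, let $Z=\sum_{i=1}^mE_{i1}s_i$. Each $s_is_j-\mathbb{I}_{\{i=j\}}$ is centred and has $L^2$ norm $1$. So \eqref{eq:free} gives $\|Z\|_2^2=1$ and $\|Z\|_4^4=2$. By H\"older's inequality, $\|Z\|_1\ge\|Z\|_2^3/\|Z\|_4^2=2^{-1/2}$. Choose a unitary $U$ with $\varphi(ZU)=\|Z\|_1$, and put
\[
P_i=UE_{ii}U^*,\qquad N=\sum_ik_iP_i,\qquad X=\sum_is_iP_i,\qquad v=m^{-1/2}U\sum_iE_{i1}.
\]
Then $\varphi(Xv)=m^{-1/2}\|Z\|_1$. Also $v^*v=E_{11}$, so $\|v\|_{4/3}=m^{-3/4}$. Hence $\|X\|_4\ge2^{-1/2}m^{1/4}$, while $\|\cS_NN^{-1/2}-X\|\le1$.

For $n\ge2$, take $m=n^2$. Give $\cM\oplus\cM$ the weights $1-1/n$ and $1/n$, embed $\cA$ diagonally, and let $N_n=n\oplus N$. Then $\varphi\{N_n\ne n\}\le1/n$, so $N_n/n\to1$ in probability. However,
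\[
\varphi\big(|\cS_{N_n}N_n^{-1/2}|^4\big)\ge\frac1n\Big(\sqrt{n/2}-1\Big)^4\to\infty.
\]
\end{example}

\end{document}
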